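\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\fO}{\mathscr{O}}
\newcommand{\fA}{\mathscr{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
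\newcommand{\opa}{\textsf{OPA}}

\title{\textbf{Partially Observable Reinforcement Learning\\ Without Revealing or Counting the States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially observable Markov decision processes (POMDPs) can be learned with polynomial $\sqrt K$-regret over $K$ episodes if they are \emph{weakly revealing}, that is, if observations distinguish all mixtures of latent states. This guarantee, like its extensions to predictive state representations, needs the entire hidden system to be small and identifiable.

We show that neither property is needed. We call a POMDP \emph{value-revealing} if the continuation values of one optimal policy are $L$-Lipschitz in the distribution of the next observation. For such POMDPs, with $S$ states, $O$ observations, $A$ actions and horizon $H$, a model-free algorithm has regret $\tO(HL\min\{S,O\}\sqrt{OAK})$. The bound stays polynomial however large $S$ is. It involves no rank assumption and no class of models, policies or value functions. For $\alpha$-weakly revealing POMDPs it gives $\tO(HS^{3/2}\sqrt{OAK}/\alpha)$, which also improves the best published bound for that class. We add a multi-step extension, and prove that two natural relaxations of the condition make polynomial $\sqrt K$-regret impossible.
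\end{abstract}

\section{Introduction}

An agent acting under partial observability usually faces a world with far more hidden detail than its task requires. A robot may have to remember where it left a tool. It should not have to predict the television playing behind it. Learning a general POMDP takes exponentially many episodes \citep{kal16}, so some structure is necessary, but ideally that structure would concern only what matters for control.

The basic positive result is due to \citet{lcsj22}. Suppose every emission matrix has $S$-th singular value at least $\alpha$. Their main theorem (Theorem~4) says that optimistic maximum likelihood estimation then has regret $\mathrm{poly}(S,A,O,H,1/\alpha)\sqrt K$, up to logarithms. Later work sharpened the polynomial and extended the theory to stable low-rank predictive state representations (PSRs) \citep{cbm23,lnsj23,cwxmb23}. These results learn a model of the whole observation process. One irrelevant bit per step can make that model exponentially large, and the guarantees are then vacuous. We therefore ask:
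\begin{center}
\textbf{Is $\sqrt K$-regret possible when the hidden system is too large to be learned?}
\end{center}

It is, provided the observations reveal the values of an optimal policy. We define \emph{value-revealing} POMDPs (Section~\ref{sec:cond}) and give an algorithm for them, \emph{Optimistic Planning with Audits} (\opa). Our main result is Theorem~\ref{thm:main}. It improves the theorem of \citet{lcsj22} in three ways:
\begin{itemize}
\item The assumption is strictly weaker, and it allows $S>O$ in the single-step setting.
\item The bound is polynomial in $(O,A,H,L)$ for every $S$, and the algorithm is not told $S$.
\item The rate is better even on weakly revealing POMDPs (Table~\ref{tab:rates}).
\end{itemize}
The benchmark is always the best history-dependent policy. Our results are statistical: like optimistic maximum likelihood, \opa\ is not computationally efficient.

\begin{table}[h]
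\centering
\begin{tabular}{lcc}
\toprule
 & $\alpha$-weakly revealing & $L$-value-revealing\\
\midrule
\citet{lcsj22} & $S^2AO\sqrt{(S^2A+SO)K}/\alpha^2$ & not covered\\
\citet{cwxmb23}, for $O\ge SA$ & $S^{3/2}O\sqrt{AK}/\alpha$ & not covered\\
Theorem~\ref{thm:main} & $S^{3/2}\sqrt{OAK}/\alpha$ & $L\min\{S,O\}\sqrt{OAK}$\\
\bottomrule
\end{tabular}
\caption{Single-step regret, omitting logarithms and factors of $H$. The second row is the bound $SO\sqrt{AK}/\alpha_1$, whose $\ell_1$ revealing constant satisfies $\alpha_1\ge\alpha/\sqrt S$.}
\label{tab:rates}
\end{table}

\subsection{Overview of techniques}

The proof has three ingredients. The first builds on known ideas. To our knowledge the other two are new.
\begin{itemize}
\item \textbf{Promises.} A plan attaches to each history a function of the next observation, whose mean is supposed to equal the reward still to come. Such functions are the value link functions of \citet{usl22}. Equivalently, they are the $\alpha$-vectors of \citet{ss73} written in observable coordinates. Treating a promised value as a decision variable is an idea from contract theory \citep{ss87}.

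\item \textbf{Auditing Bellman equations.} A plan has exponentially many parameters, so a union bound over plans is useless. However, the Bellman equations that hold after \emph{every} history form a linear subspace of a small space. We learn that subspace by testing each plan's residuals, with the plan's own coefficients as instruments. Beliefs are never estimated.

\item \textbf{A multiscale potential argument.} The direction in which an equation fails is a conditional mean given a history. That history may never recur, so the usual elliptical potential cannot be formed from the data. We use a determinant that grows only when a test fails, and combine it with a dyadic decomposition of time. The resulting bound is linear in the dimension.
\end{itemize}

\subsection{Related works}

\paragraph{Revealing POMDPs and PSRs.}
The singular value condition is due to \citet{jkkl20}. \citet{lcsj22} proved $\sqrt K$-regret under it and introduced the multi-step version. \citet{zusl23}, \citet{lnsj23} and \citet{cbm23} extended the theory to PSRs. Their bounds depend polynomially on the rank of the process and on the log-covering number of a model class. \citet{cwxmb23} proved the best published regret bound we know of, as well as lower bounds.

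\paragraph{Model-free methods.}
The closest work in method is \citet{usl22}; see also \citet{cyw22}. \citet{usl22} assume link functions for all policies in a class of bounded-memory policies. Their bound depends on a rank and on the complexity of the function classes. Against the globally optimal policy of a revealing POMDP it is quasi-polynomial. Optimism subject to small average Bellman errors goes back to \citet{jkals17}. Instrumental variables for Bellman equations appear in \citet{bb96}, and determinant doubling in \citet{aps11}.

\paragraph{Ignoring irrelevant information.}
\citet{gbss20} advocate modeling only what affects values. \citet{emkal22} remove exogenous distractors in a setting where each observation determines the state. Our distractors may depend on all past actions, and the relevant state remains hidden.

\section{Preliminaries}

A POMDP has $S$ latent states, an action set $\fA$ of size $A$, an observation set $\fO$ of size $O$, and a horizon $H$. The first state is $s_1\sim\mu_1$. At step $h$ the agent sees $o_h\sim\OO_h(\cdot\mid s_h)$, chooses $a_h$, and receives the known reward $r_h(o_h,a_h)\ge0$. The next state is $s_{h+1}\sim\TT_{h,a_h}(\cdot\mid s_h)$. We normalize so that $\sum_hr_h(o_h,a_h)\le1$ for every sequence. (For the rewards of \citet{lcsj22}, multiply our bounds by $H$.) After step $H$ we pad the episode with steps that emit a fixed observation.

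We write $V^\pi$ for the expected total reward of a history-dependent policy $\pi$, and $V^\star=\max_\pi V^\pi$. Any controlled process on $\fO$ and $\fA$ with horizon $H$ is a POMDP for large enough $S$, because the history can serve as the state.

\paragraph{Beliefs.}
The belief of a history $\tau_{h-1}=(o_1,a_1,\dots,o_{h-1},a_{h-1})$ is $b(\tau_{h-1})=\PP(s_h=\cdot\mid\tau_{h-1})$. Let $\fB_h$ be the convex hull of the beliefs of all histories that have positive probability under some policy. Thus $\fB_1=\{\mu_1\}$. Suppose $b\in\fB_h$ and $(\OO_hb)[o]>0$. The Bayes update of $b$ after $(o,a)$ is a mixture of the updates of its components, so it lies in $\fB_{h+1}$.

\paragraph{Continuation values.}
A deterministic policy $\pi$ maps observation sequences to actions. For $\bu\in\fO^{h-1}$, let $\pi_\bu$ be the policy that acts from step $h$ onward as $\pi$ would after seeing $\bu$. We may start it from any distribution $b$ of $s_h$. Define
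\[
\nu_\bu(b)[o]=\E^{\pi_\bu}_{b}\Big[\one\{o_h=o\}\sum_{i=h}^Hr_i(o_i,a_i)\Big],\qquad V_\bu(b)=\sum_{o\in\fO}\nu_\bu(b)[o].
\]
The vector $\nu_\bu(b)\in\R^O$ splits the continuation value according to the first observation. It is linear in $b$.

\paragraph{Learning objective.}
The learner plays $\pi^k$ in episode $k\in[K]$ and wants to keep $\mathrm{Regret}(k)=\sum_{t\le k}(V^\star-V^{\pi^t})$ small.

\paragraph{Notation.}
We write $\bu o$ for $\bu$ followed by $o$, and $\be_i$ for a standard basis vector. For matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. The letter $C$ denotes absolute constants.

\section{Value-Revealing POMDPs}\label{sec:cond}

Proofs for this section are in Appendix~\ref{app:cond}.

\subsection{What makes the hard instances hard}

In a combination lock, a good and a bad state emit the same observations until the last step. Only a secret action sequence keeps the agent in the good state. Two things go wrong together: the states look alike, and the optimal policy earns different amounts from them. The weakly revealing condition,
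\[
\min_h\sigma_S(\OO_h)\ge\alpha,
\]
forbids the first. We forbid only the combination of the two.

\subsection{Value-revealing condition in the single-step setting}

\begin{assumption}[$L$-value-revealing condition]\label{asp:one}
There are $L\ge1$ and a deterministic optimal policy such that, for all $h\in[H]$, $\bu\in\fO^{h-1}$ and $b,b'\in\fB_h$,
\begin{equation}\label{eq:one}
\|\nu_\bu(b)-\nu_\bu(b')\|_1\le L\,\|\OO_h(b-b')\|_2 .
\end{equation}
\end{assumption}

\begin{proposition}\label{prop:contain}
An $\alpha$-weakly revealing POMDP satisfies Assumption~\ref{asp:one} with $L=\sqrt S/\alpha$. If instead $\|\OO_h(b-b')\|_1\ge\alpha_1\|b-b'\|_1$ on every $\fB_h$, where $\alpha_1\in(0,1]$, then the assumption holds with $L=\sqrt O/\alpha_1$.
\end{proposition}

The second case includes the single-step revealing POMDPs of \citet{cwxmb23}. The assumption can also be checked from optimal values alone. Let $\nu_h^\star(b)[o]$ be the maximum over policies of the expectation that defines $\nu_\bu(b)[o]$.

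\begin{proposition}\label{prop:optimal}
If \eqref{eq:one} holds for every $h$ with $\nu^\star_h$ in place of $\nu_\bu$, then Assumption~\ref{asp:one} holds.
\end{proposition}

The next example shows how much larger the new class is.

\begin{proposition}\label{prop:distract}
Take an $\alpha$-weakly revealing POMDP with $S_0$ states and $A\ge2$. Attach to each observation $o_h$ a bit $z_h$ that is an arbitrary function of $\tau_{h-1}$ and does not affect rewards. Relabel the pairs $(o_h,z_h)$ by any bijection. The resulting process satisfies Assumption~\ref{asp:one} with $L=\sqrt{2S_0}/\alpha$. For a suitable choice of the bits, every POMDP or linear PSR that generates it has dimension at least $2^{\lfloor H/2\rfloor}$.
\end{proposition}

On this example, any bound that grows polynomially with $S$ or with the PSR rank is exponential in $H$.

\subsection{Value-revealing condition in the multi-step setting}

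Let $w_h=(o_h,a_h,\dots,a_{h+m-2},o_{h+m-1})$ be the window of length $m$ at step $h$. Following \citet{lcsj22}, let $[\MM_h]_{w,s}$ be the probability of the observations in $w$ when $s_h=s$ and the actions in $w$ are played. Because of the padding, $\MM_h$ is defined for every $h$.

\begin{assumption}[$m$-step $L$-value-revealing condition]\label{asp:multi}
There are $L\ge1$ and a deterministic optimal policy such that, for all $h\in[H]$, $\bu\in\fO^{h-1}$ and $b,b'\in\fB_h$,
\[
|V_\bu(b)-V_\bu(b')|\le L\,\|\MM_h(b-b')\|_2 .
\]
\end{assumption}

This condition involves only the total value, so even for $m=1$ it is weaker than Assumption~\ref{asp:one}.

\begin{proposition}\label{prop:contain-multi}
If $\sigma_S(\MM_h)\ge\alpha$ for all $h\le H-m+1$, then Assumption~\ref{asp:multi} holds with $L=\max\{\sqrt S/\alpha,\,O^{(m-1)/2}\}$.
\end{proposition}

\section{Main Results}

\subsection{Single-step setting}

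\paragraph{Algorithm description}
\opa\ is built from the \emph{auditor} in Algorithm~\ref{alg:audit}. In each round the auditor publishes a set $\Psi$. It receives a vector $\psi\in\Psi$, which stands for the claim that $\ip{\psi}{Z}$ has conditional mean zero. It then receives the random vector $Z$. If the data from some time interval contradict the claims made there, it adds a constraint.

\begin{algorithm}[h]
\caption{\textsc{Auditor}$(D,K,\delta_0)$}\label{alg:audit}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\Lambda=\mathrm{Id}_D$, $j=1$, $\kappa=20\ln(48D^2K^3/\delta_0)$
\FOR{$t=1,\dots,K$}
\STATE publish $\Psi=\{\psi\in\R^D:\|\psi\|_2\le1,\ \psi^\top\Lambda\psi\le j\}$
\STATE receive $\psi_t\in\Psi$ and $Z_t$ with $\|Z_t\|_2\le1$, and store $G_t=\Lambda\psi_tZ_t^\top$
\STATE for intervals $I\subseteq[t]$, write $G_I=\sum_{i\in I}G_i$ and $q_I=1+\sum_{i\in I}\|Z_i\|_2^2$
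\WHILE{some interval $I$ ending at $t$ has $\|\Lambda^{-1/2}G_I\Lambda^{-1/2}\|_F\ge\kappa\sqrt{jq_I}$}
\STATE take the longest such $I$ and set $Y_j=\Lambda^{-1/2}G_I/(\kappa\sqrt{jq_I})$
\STATE $\Lambda\leftarrow\Lambda+Y_j^\top Y_j$ and $j\leftarrow j+1$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $x(o)=(1,\be_o)\in\R^{1+O}$, and let $\be_0$ be the basis vector of the constant coordinate. Define the set of scales $\cC=\{2^{-i}:0\le i\le\lceil\frac12\log_2O\rceil\}$. A \emph{plan} assigns three things to every nonempty observation sequence $\bu$ of length at most $H$: an action $a(\bu)$, a scale $c(\bu)\in\cC$, and a vector $f(\bu)\in\R^{1+O}$. Its \emph{promises} are
\[
g(\bu)=\sum_{o\in\fO}f(\bu o)\quad\text{if }|\bu|<H,\qquad g(\bu)=0\quad\text{if }|\bu|=H .
\]
We require $\sum_oc(\bu o)^2\le4$ whenever $|\bu|<H$. We also require $g(\emptyset)=v\be_0$ for a number $v$, the \emph{promised value}. For $\bu\in\fO^{h-1}$ and $o\in\fO$, the plan makes the claim
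\[
\psi(\bu o)=\frac1{5L}\Big(\frac{f(\bu o)}{c(\bu o)},\ \ r_h(o,a(\bu o))\,\be_0+g(\bu o)\Big)\in\R^{2(1+O)} .
\]
There is one auditor for each $(h,o,a,c)\in[H]\times\fO\times\fA\times\cC$. A plan is \emph{feasible} if every $\psi(\bu o)$ lies in the current set of auditor $(h,o,a(\bu o),c(\bu o))$. Algorithm~\ref{alg:opa} plays the feasible plan that promises the most.

\begin{algorithm}[h]
\caption{\textsc{Optimistic Planning with Audits} (\opa)}\label{alg:opa}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} all auditors, with $D=2(1+O)$ and $\delta_0=\delta/(2HOA|\cC|)$
\FOR{$k=1,\dots,K$}
\STATE choose a feasible plan with the largest promised value $v^k$
\STATE run its policy $\pi^k$, given by $a_h=a(o_{1:h})$, for one episode
\FOR{$(h,o)\in[H]\times\fO$, with $\bu=o_{1:h-1}$}
\STATE give auditor $(h,o,a(\bu o),c(\bu o))$ the pair
\[
\psi_{h,o}=\psi(\bu o),\qquad Z_{h,o}=\tfrac12\big(c(\bu o)\,x(o_h),\ -\one\{o_h=o\}\,x(o_{h+1})\big)
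\]
\ENDFOR
\STATE give every other auditor the pair $(0,0)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The feasible plans form a compact set, so the maximum is attained whenever that set is nonempty. Ties are broken by a fixed rule. If no plan is feasible, the learner acts arbitrarily and gives $(0,0)$ to all auditors.

\paragraph{Theoretical guarantees}

\begin{theorem}[Regret of \opa]\label{thm:main}
Let $\delta\in(0,1]$ and $\iota=\ln(3HOAK/\delta)$. For any POMDP satisfying Assumption~\ref{asp:one}, with probability at least $1-\delta$,
\[
\mathrm{Regret}(k)\le C\,HL\min\{S,O\}\sqrt{OAk}\;\iota^4\qquad\text{for all }k\in[K].
\]
In particular, the regret is $\tO(HLO^{3/2}\sqrt{Ak})$ for every number of latent states.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It does not use the optimality of the policy in Assumption~\ref{asp:one}. In an arbitrary POMDP, the same bound therefore holds against every deterministic policy that satisfies \eqref{eq:one}. Proposition~\ref{prop:contain} gives the following special case.

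\begin{corollary}[Weakly revealing POMDPs]
On any $\alpha$-weakly revealing POMDP, \opa\ with $L=\sqrt S/\alpha$ has regret $\tO(HS^{3/2}\sqrt{OAk}/\alpha)$ with probability at least $1-\delta$. The uniform mixture of its policies is then $\varepsilon$-optimal after $\tO(H^2S^3OA/(\alpha^2\varepsilon^2))$ episodes.
\end{corollary}

Under the same condition, the sample complexity of \citet{cbm23} is larger by a factor $H(1+SA/O)$. In terms of the $\ell_1$ constant $\alpha_1$, our regret is $\tO(HSO\sqrt{Ak}/\alpha_1)$. This equals the regret of \citet{cwxmb23} for $O\ge SA$, up to factors of $H$. (Their sample complexity in terms of $\alpha_1$, which uses extra exploration, has a better dependence on $O$ than ours.) For constant $S$ and $O$, they also prove a regret lower bound of order $\min\{\sqrt{AK}/\alpha_1,K\}$ when the horizon is long enough and $\alpha_1$ is small enough. So the factor $L\sqrt{Ak}$ is unavoidable.

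Assumption~\ref{asp:one} compares mixtures of histories. Comparing individual histories would not be enough.

\begin{theorem}[Necessity of mixtures]\label{thm:lb1}
For each $H\ge4$ there is a family of POMDPs with $A=2$ and $S,O=\cO(H)$ that has the following properties. Each member has an optimal policy that satisfies \eqref{eq:one} with $L=2H^2$ whenever $b$ and $b'$ are beliefs of individual histories. Every algorithm that uses fewer than $2^{H-3}$ episodes outputs, on some member, a policy with expected suboptimality above $1/10$.
\end{theorem}

\subsection{Multi-step setting}

\paragraph{Algorithm description}
Now use the features $x(w)=(1,A^{m-1}\be_w)$. If $s_h\sim b$ and the actions are uniformly random, then $\E[x(w_h)]=(1,\MM_hb)$. A plan consists of actions $a(\bu)$ and promises $g(\bu)$ in this feature space, with $g(\emptyset)=v\be_0$ and $g(\bu)=0$ for $|\bu|=H$. For $\bu\in\fO^{h-1}$, put
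\begin{align*}
\psi(\bu)&=\frac1{5L\sqrt O}\Big(g(\bu),\ \sum_{o}\be_{(o,a(\bu o))}\otimes\big(r_h(o,a(\bu o))\be_0+g(\bu o)\big)\Big),\\
Z_h&=\frac1{2A^m}\big(x(w_h),\ -A\,\be_{(o_h,a_h)}\otimes x(w_{h+1})\big).
\end{align*}
There is one auditor for each $h$, with $\delta_0=\delta/(2H)$. A plan is feasible if $\psi(\bu)$ lies in the set of auditor $h$ for all $h\in[H]$ and $\bu\in\fO^{h-1}$.

In iteration $k$, \emph{multi-step} \opa\ chooses a feasible plan with the largest promised value $v^k$. Let $\pi^k$ be its policy. Exploration follows \citet{lcsj22}. For each $h\in[H]$, the learner runs one episode that follows $\pi^k$ before step $h$ and acts uniformly at random from then on, including during the padding. It gives $(\psi(o_{1:h-1}),Z_h)$ to auditor $h$.

\paragraph{Theoretical guarantees}

\begin{theorem}[Total suboptimality of multi-step \opa]\label{thm:multi}
Under Assumption~\ref{asp:multi}, with probability at least $1-\delta$,
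\[
\sum_{t\le k}(V^\star-V^{\pi^t})\le C\,HL\min\{S,O^{m+1}A^m\}\,A^m\sqrt{Ok}\;(m\iota)^3\qquad\text{for all }k\in[K].
\]
For fixed $m$, an $\varepsilon$-optimal policy is therefore found within $\tO(\mathrm{poly}(O,A)H^3L^2/\varepsilon^2)$ episodes, for every $S$.
\end{theorem}

The gain here lies in the assumption and in the independence of $S$. For small multi-step weakly revealing POMDPs, the rate of \citet{cbm23} remains better in $A^m$ and $O$.

Theorem~\ref{thm:multi} is not a regret bound, because the learner explores. This cannot be repaired even for $m=1$. Splitting the value by the first observation is thus essential in Theorem~\ref{thm:main}.

\begin{theorem}[Necessity of splitting the value]\label{thm:lb2}
Suppose $36H\le K\le2^{H-2}$. For every algorithm there is a POMDP with $A=2$ and $O\le2H$, satisfying Assumption~\ref{asp:multi} with $m=1$ and $L=\sqrt H$, on which $\E[\mathrm{Regret}(K)]\ge(K/(36H))^{2/3}$.
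\end{theorem}

\section{Proof Overview}

We outline the proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:multi} follows the same steps.

\subsection{Step 1: express the shortfall through the claims}

In any episode,
\[
10L\sum_o\ip{\psi_{h,o}}{Z_{h,o}}=\ip{g(o_{1:h-1})}{x(o_h)}-r_h(o_h,a_h)-\ip{g(o_{1:h})}{x(o_{h+1})}.
\]
Summing over $h$, the promises telescope:
\begin{equation}\label{eq:telescope}
v^k-\sum_hr_h(o_h,a_h)=10L\sum_{h,o}\ip{\psi_{h,o}}{Z_{h,o}} .
\end{equation}

\subsection{Step 2: the optimal policy makes only true claims}

Let $p_{h,o,a,c}(b)$ be the mean of $\frac12(c\,x(o_h),-\one\{o_h=o\}x(o_{h+1}))$ when $s_h\sim b$ and the response to $o$ is $a$. It is linear in $b$ and does not depend on the responses to other observations. Let $W_{h,o,a,c}$ be the span of these means over $b\in\fB_h$. The vectors $x(o)$ span a space of dimension $O$, so
\begin{equation}\label{eq:dim}
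\dim W_{h,o,a,c}\le\min\{S,2O\}.
\end{equation}

\begin{lemma}\label{lem:plan}
Under Assumption~\ref{asp:one} there is a plan with promised value $V^\star$ in which every $\psi(\bu o)$ has norm at most $1$ and is orthogonal to $W_{h,o,a(\bu o),c(\bu o)}$.
\end{lemma}

\subsection{Step 3: bridge Steps 1 and 2 via the auditor}

\begin{proposition}\label{prop:audit}
Run Algorithm~\ref{alg:audit} along a filtration $(\cF_t)$, with $\psi_t$ being $\cF_{t-1}$-measurable and $Z_t$ being $\cF_t$-measurable. Suppose $p_t=\E[Z_t\mid\cF_{t-1}]$ always lies in a fixed subspace $W$ of dimension at most $d$, where $d\ge1$. Let $J=4d\ln(4dK)$. With probability at least $1-\delta_0$:
\begin{enumerate}
\item[(a)] every published set contains the unit ball of $W^\perp$;
\item[(b)] for all $k\in[K]$, \ $\displaystyle\sum_{t\le k}\ip{\psi_t}{p_t}\le2\kappa J\log_2(4K)\Big(J+\sum_{t\le k}\|Z_t\|_2^2\Big)^{1/2}$.
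\end{enumerate}
\end{proposition}

Part (a) keeps all the exponentially many true claims at once, which gives $v^k\ge V^\star$. Part (b) controls the right side of \eqref{eq:telescope}. The scales keep the total variance of the $O$ claims made at one step bounded by a constant.

\section{Conclusion}

Polynomial $\sqrt K$-regret under partial observability does not require a small or identifiable latent system. It is enough that the next observation reveal the continuation values of one optimal policy. Checking Bellman equations directly also improves the rate for weakly revealing POMDPs. We do not know the optimal dependence on $O$ and $H$ for the value-revealing class, or which of its subclasses allow efficient planning.

\appendix

\section{Proofs for the Auditor}

We prove Proposition~\ref{prop:audit}. We use the following Bernstein form of \citet[Theorem~3.4]{pin94}. Let $(\xi_t)$ be martingale differences in a Hilbert space, with $\|\xi_t\|\le a$ and $\sum_t\E[\|\xi_t\|^2\mid\cF_{t-1}]\le w$ almost surely. Then for every $\ell>0$,
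\begin{equation}\label{eq:pinelis}
\PP\Big(\max_k\Big\|\sum_{t\le k}\xi_t\Big\|\ge\sqrt{2w\ell}+\tfrac23a\ell\Big)\le2e^{-\ell}.
\end{equation}

\paragraph{Notation}
Put $Y_0=\mathrm{Id}_D$. When the counter equals $j$, the matrix $\Lambda$ equals $\Lambda_j=\sum_{i<j}Y_i^\top Y_i$. Let $j_t$ be the counter at the start of round $t$. Let $\bar G_t=\Lambda_{j_t}\psi_tp_t^\top$ and $\bar G_I=\sum_{t\in I}\bar G_t$. The rows of $\bar G_I$ lie in $W$.

\subsection{A deterministic bound on the counter}

For $j\ge j_t$ we have $\|\Lambda_j^{-1/2}\Lambda_{j_t}\psi_t\|_2^2\le\psi_t^\top\Lambda_{j_t}\psi_t\le j$. Hence
\[
\|Y_j\|_F\le q_I^{-1/2}\sum_{t\in I}\|Z_t\|_2\le\sqrt K,\qquad\text{and so}\qquad\|\Lambda_j\|_{\rm op}\le jK .
\]
An update multiplies $\det\Lambda$ by at least $1+\|Y_j\Lambda_j^{-1/2}\|_F^2\ge2$. Therefore $2^{j-1}\le\det\Lambda_j\le(jK)^D$.

For any $n\ge1$, the inequality $\ln y\le y-1$ at $y=j/(4n)$ gives
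\begin{equation}\label{eq:log}
n\ln(jK)\le j/4-n+n\ln(4nK).
\end{equation}
Consequently,
\begin{equation}\label{eq:solve}
(j-1)/2\le n\ln(jK)\quad\text{implies}\quad j\le4n\ln(4nK).
\end{equation}
Taking $n=D$ shows that the counter never exceeds $16D^2K$. In particular, the while loop terminates.

\subsection{Concentration}

\begin{lemma}\label{lem:noise}
With probability at least $1-\delta_0$, whenever the counter equals $j$ and $I$ is an interval of rounds already received,
\begin{equation}\label{eq:noise}
\|\Lambda_j^{-1/2}(G_I-\bar G_I)\|_F\le\tfrac\kappa4\sqrt{jq_I}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $\Lambda_j$ can depend on the data in $I$, so we first remove it. Fix $j\le16D^2K$. If $j_t\le j$, define
\[
\Phi_t=j^{-1/2}(Y_0\psi_t,\dots,Y_{j_t-1}\psi_t,0,\dots,0)\in\R^{jD}.
\]
Otherwise put $\Phi_t=0$. This vector is $\cF_{t-1}$-measurable and has norm at most $1$.

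Suppose the counter reaches $j$, and let $\mathbf Y$ be the $jD\times D$ matrix that stacks $Y_0,\dots,Y_{j-1}$. Then $\mathbf Y^\top\mathbf Y=\Lambda_j$, so $\|\Lambda_j^{-1/2}\mathbf Y^\top\|_{\rm op}=1$. Also $\Lambda_{j_t}\psi_t=\sqrt j\,\mathbf Y^\top\Phi_t$ when $j_t\le j$. The left side of \eqref{eq:noise} is thus at most
\[
\sqrt j\,\Big\|\sum_{t\in I}\xi_t\Big\|_F,\qquad\text{where }\xi_t=\Phi_t(Z_t-p_t)^\top .
\]

Let $\sigma_t=\E[\|Z_t\|_2^2\mid\cF_{t-1}]$, $\sigma_I=\sum_{t\in I}\sigma_t$ and $\ell=\kappa/20\ge1$. The $\xi_t$ are martingale differences with $\|\xi_t\|_F\le2$ and conditional second moment at most $\sigma_t$. For each starting time $s\in[K]$ and each $w\in[K]$, apply \eqref{eq:pinelis} to $\xi_t\one\{\sigma_{[s,t]}\le w\}$, $t\ge s$. For a given interval, use $w=\max\{1,\lceil\sigma_I\rceil\}$. Outside an event of probability $32D^2K^3e^{-\ell}$, we obtain for all $j$ and $I$
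\[
\Big\|\sum_{t\in I}\xi_t\Big\|_F\le\sqrt{2(1+\sigma_I)\ell}+\tfrac43\ell .
\]

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{i=s}^t(\sigma_i/2-\|Z_i\|_2^2)$ is a supermartingale for each $s$. By Ville's inequality, outside an event of probability $Ke^{-\ell}$, every interval satisfies $1+\sigma_I\le2q_I+2\ell\le4q_I\ell$. The last display is then at most $5\ell\sqrt{q_I}=\frac\kappa4\sqrt{q_I}$. The two failure probabilities sum to at most $\delta_0$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:noise}.

\subsection{Proof of part (a), and the number of updates}

Let the columns of $B$ and $B_\perp$ be orthonormal bases of $W$ and $W^\perp$. Since $\bar G_IB_\perp=0$, inequality \eqref{eq:noise} gives $\|Y_iB_\perp\|_F\le1/4$ for all $i\ge1$. Every $\psi$ in the unit ball of $W^\perp$ thus has $\psi^\top\Lambda_j\psi\le1+(j-1)/16\le j$. This proves (a).

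Fischer's inequality, together with $\det(\mathrm{Id}+X)\le e^{\operatorname{tr}X}$ for $X\succeq0$, gives
\[
2^{j-1}\le\det\Lambda_j\le\det(B^\top\Lambda_jB)\,\det(B_\perp^\top\Lambda_jB_\perp)\le(jK)^d\,e^{(j-1)/16}.
\]
Because $\ln2-1/16\ge1/2$, we can apply \eqref{eq:solve} and then \eqref{eq:log} with $n=d$. At all times,
\begin{equation}\label{eq:count}
j\le J\qquad\text{and}\qquad\ln\det\Lambda_j\le j/4+J/4+j/16\le J.
\end{equation}

\subsection{Proof of part (b)}

Fix $k$ and put $Q=\sum_{t\le k}\|Z_t\|_2^2$. Let $P_t$ be the inverse of $\Lambda$ at the end of round $t$, with $P_0=\mathrm{Id}$. These matrices decrease in the semidefinite order. The while loop has stopped at the end of round $t$. Combining this with \eqref{eq:noise}, every interval $I$ ending at $t$ satisfies
\begin{equation}\label{eq:passed}
\|P_t^{1/2}\bar G_IP_t^{1/2}\|_F\le\tfrac54\kappa\sqrt{Jq_I}.
\end{equation}
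Since $\ip{\psi_t}{p_t}=\ip{P_{t-1}}{\bar G_t}$, we can write
\begin{equation}\label{eq:three}
\sum_{t\le k}\ip{\psi_t}{p_t}=\sum_{t\le k}\ip{P_{t-1}-P_t}{\bar G_t}+\ip{P_k}{\bar G_{[1,k]}}+F(1,k),
\end{equation}
where $F(a,b)=\sum_{t=a}^b\ip{P_t-P_b}{\bar G_t}$.

\emph{First term.} At most $J$ summands are nonzero. We have $0\preceq P_{t-1}-P_t\preceq P_{t-1}\preceq\mathrm{Id}$. By Cauchy--Schwarz, each summand is at most $(\psi_t^\top\Lambda_{j_t}\psi_t)^{1/2}\|p_t\|_2\le\sqrt J$. The term is at most $J^{3/2}$.

\emph{Second term.} This is the trace of $P_k^{1/2}\bar G_{[1,k]}P_k^{1/2}$, a matrix of rank at most $d$. By \eqref{eq:passed} it is at most $\frac54\kappa\sqrt{dJ(1+Q)}$.

\emph{Third term.} We have $F(a,a)=0$, and for $a\le c<b$,
\[
F(a,b)=F(a,c)+F(c+1,b)+\ip{P_c-P_b}{\bar G_{[a,c]}} .
\]
Let $\lambda_i\in(0,1]$ be the eigenvalues of $P_c^{-1/2}P_bP_c^{-1/2}$. Then
\[
\|P_c^{-1/2}(P_c-P_b)P_c^{-1/2}\|_F^2=\sum_i(1-\lambda_i)^2\le\sum_i\ln\frac1{\lambda_i}=\ln\frac{\det P_c}{\det P_b}.
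\]
Together with \eqref{eq:passed}, this bounds the cross term:
\[
\ip{P_c-P_b}{\bar G_{[a,c]}}\le\tfrac54\kappa\sqrt J\,\Big(q_{[a,c]}\ln\frac{\det P_c}{\det P_b}\Big)^{1/2}.
\]
Now halve $[1,k]$ recursively, as in the proof of the Rademacher--Menshov inequality. There are at most $\lceil\log_2K\rceil$ levels, and the intervals $[a,b]$ at one level are disjoint. By \eqref{eq:count}, their logarithms sum to at most $J$, and at most $J$ of these logarithms are nonzero. The corresponding values $q_{[a,c]}$ sum to at most $J+Q$. By Cauchy--Schwarz, each level contributes at most $\frac54\kappa J\sqrt{J+Q}$.

Since $d\le J$, the right side of \eqref{eq:three} is at most
\[
J^{3/2}+\tfrac54\kappa J\big(\lceil\log_2K\rceil+1\big)\sqrt{J+Q}\le2\kappa J\log_2(4K)\sqrt{J+Q}.
\]
This proves Proposition~\ref{prop:audit}. \qed

\section{Proofs for the Single-Step Setting}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:plan}}

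Let the actions of the plan be those of the policy in Assumption~\ref{asp:one}. Fix $\bu\in\fO^{h-1}$. Because $\fB_h$ is convex, each element of $E=\mathrm{span}\{b-b':b,b'\in\fB_h\}$ is a multiple of a single difference. So \eqref{eq:one} gives $\|\nu_\bu(z)\|_1\le L\|\OO_hz\|_2$ for all $z\in E$. The linear map $\OO_hz\mapsto\nu_\bu(z)$ is therefore well defined on $\OO_hE$. Compose it with the orthogonal projection onto $\OO_hE$. This yields a matrix $\Gamma$ with $\|\Gamma y\|_1\le L\|y\|_2$ for all $y\in\R^O$.

The vector $\gamma=\nu_\bu(b)-\Gamma\OO_hb$ is the same for all $b\in\fB_h$, and $\|\gamma\|_1\le1+L\le2L$. Let $f(\bu o)$ consist of $\gamma_o$ followed by row $o$ of $\Gamma$. For $b\in\fB_h$,
\begin{equation}\label{eq:link}
\ip{f(\bu o)}{(1,\OO_hb)}=\nu_\bu(b)[o],\qquad\ip{g(\bu)}{(1,\OO_hb)}=V_\bu(b).
\end{equation}
For $h=1$ we have $E=\{0\}$, so $\Gamma=0$ and $g(\emptyset)=V^\star\be_0$.

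\emph{Norms.} For every sign vector $\eta\in\{\pm1\}^O$,
\[
\Big\|\sum_o\eta_of(\bu o)\Big\|_2^2=\ip{\eta}{\gamma}^2+\|\Gamma^\top\eta\|_2^2\le5L^2 .
\]
The all-ones vector gives $\|g(\bu)\|_2\le3L$. Averaging over $\eta$ gives $\sum_o\|f(\bu o)\|_2^2\le5L^2$. Let $c(\bu o)$ be the smallest element of $\cC$ that is at least $\|f(\bu o)\|_2/(3L)$. Then
\[
\sum_oc(\bu o)^2\le\sum_o\Big(\frac{4\|f(\bu o)\|_2^2}{9L^2}+\frac1O\Big)\le4,\qquad\|\psi(\bu o)\|_2^2\le\frac{(3L)^2+(1+3L)^2}{25L^2}\le1 .
\]

\emph{Orthogonality.} Write $a=a(\bu o)$ and $c=c(\bu o)$, and take $b\in\fB_h$. Let $b'\in\fB_{h+1}$ be its Bayes update after $(o,a)$. Apply \eqref{eq:link} at steps $h$ and $h+1$, with $V_{\bu o}=0$ when $h=H$. This gives
\[
10L\,\ip{\psi(\bu o)}{p_{h,o,a,c}(b)}=\nu_\bu(b)[o]-(\OO_hb)[o]\,\big(r_h(o,a)+V_{\bu o}(b')\big)=0 .
\]
If $(\OO_hb)[o]=0$, both terms vanish and $b'$ is not needed. \qed

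\subsection{Proof of Theorem~\ref{thm:main}}

For an auditor at step $h$, let $\cF_{k-1}$ be generated by the first $k-1$ episodes and by the history $\tau_{h-1}$ of episode $k$. This information determines whether the auditor is selected in episode $k$, and which claim it receives. If it is selected, the conditional mean of its data is $p_{h,o,a,c}(b(\tau_{h-1}))\in W_{h,o,a,c}$. Otherwise the mean is $0$. Moreover,
\begin{equation}\label{eq:variance}
\|Z_{h,o}\|_2^2=\tfrac12\big(c(\bu o)^2+\one\{o_h=o\}\big)\le1,\qquad\sum_o\|Z_{h,o}\|_2^2\le\tfrac52 .
\end{equation}
By \eqref{eq:dim}, Proposition~\ref{prop:audit} applies with $d=\min\{S,2O\}$. Its conclusions hold for all auditors with probability at least $1-\delta/2$. On that event the plan of Lemma~\ref{lem:plan} is always feasible, so $v^k\ge V^\star$ for every $k$.

In episode $k$, let $p_{h,o}$ be the conditional mean of $Z_{h,o}$ just described, and put
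\[
X_k=10L\sum_{h,o}\ip{\psi_{h,o}}{p_{h,o}} .
\]
Set $X_k=0$ if no plan is feasible. When a plan is played, \eqref{eq:telescope} shows that the mean of $X_k$ given the earlier episodes is $v^k-V^{\pi^k}$. By \eqref{eq:variance} and Cauchy--Schwarz, $|X_k|\le16HL\sqrt O$. Apply Azuma's inequality with a union bound over $k$. With total probability at least $1-\delta$, for all $k\in[K]$,
\[
\mathrm{Regret}(k)\le\sum_{t\le k}(v^t-V^{\pi^t})\le\sum_{t\le k}X_t+CHL\sqrt{Ok\iota}.
\]
Each step has $n=OA|\cC|$ auditors. Sum part (b) of Proposition~\ref{prop:audit} over them, using Cauchy--Schwarz and \eqref{eq:variance}:
\[
\sum_{t\le k}X_t\le20HL\kappa J\log_2(4K)\sqrt{n\,(nJ+5k/2)} .
\]
Here $\kappa=\cO(\iota)$, $J=\cO(d\iota)$, $\log_2(4K)=\cO(\iota)$ and $n=\cO(OA\iota)$. If $k\ge nJ$, the theorem follows. If $k<nJ$, it follows from $\mathrm{Regret}(k)\le k\le\sqrt{nJk}$. \qed

\section{Proofs for the Multi-Step Setting}

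We prove Theorem~\ref{thm:multi}. Since $\|x(w)\|_2^2\le2A^{2m-2}$, we have $\|Z_h\|_2\le1$. Let $p_h(b)$ be the mean of $Z_h$ when $s_h\sim b$ and the actions are uniformly random. Let $W_h=\mathrm{span}\{p_h(b):b\in\fB_h\}$. The map $p_h$ is linear, and $Z_h$ takes at most $O^{m+1}A^m$ values. Hence $\dim W_h\le d:=\min\{S,O^{m+1}A^m\}$.

For any plan, write $U_\bu(b)=\ip{g(\bu)}{(1,\MM_hb)}$ for $\bu\in\fO^{h-1}$, and put $R=10L\sqrt OA^m$. Let $b'_o$ be the Bayes update of $b$ after $(o,a(\bu o))$. The factor $A$ in $Z_h$ cancels the probability $1/A$ of drawing the plan's action. Therefore
\begin{equation}\label{eq:multi}
R\,\ip{\psi(\bu)}{p_h(b)}=U_\bu(b)-\sum_o(\OO_hb)[o]\,\big(r_h(o,a(\bu o))+U_{\bu o}(b'_o)\big).
\end{equation}

\paragraph{Optimism.}
Repeat the construction of $\Gamma$ and $\gamma$ from Lemma~\ref{lem:plan}, with the scalar $V_\bu$ in place of $\nu_\bu$ and $\MM_h$ in place of $\OO_h$. It gives promises with $\|g(\bu)\|_2\le3L$, $g(\emptyset)=V^\star\be_0$, and $U_\bu=V_\bu$ on $\fB_h$. For this plan, $\|\psi(\bu)\|_2^2\le(9+16O)/(25O)\le1$, and \eqref{eq:multi} vanishes on $\fB_h$.

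Apply Proposition~\ref{prop:audit} to auditor $h$. Here $\cF_{k-1}$ is generated by everything that precedes $o_h$ in that auditor's episode of iteration $k$. With probability at least $1-\delta/2$, the conclusions hold for all $h$. Part (a) then gives $v^k\ge V^\star$ for all $k$.

\paragraph{Summation.}
Let $X_k=R\sum_h\ip{\psi(o_{1:h-1})}{p_h(b(\tau_{h-1}))}$, where term $h$ is evaluated in the $h$-th episode of iteration $k$. Again set $X_k=0$ if no plan is feasible. Each of these histories is generated by $\pi^k$. Taking expectations in \eqref{eq:multi} and telescoping, the mean of $X_k$ given the earlier iterations is $v^k-V^{\pi^k}$. Also $|X_k|\le HR$. By Azuma's inequality and part (b), with total probability at least $1-\delta$, for all $k$,
\[
\sum_{t\le k}(V^\star-V^{\pi^t})\le2HR\kappa J\log_2(4K)\sqrt{J+k}+CHR\sqrt{k\iota}.
\]
Now $\kappa=\cO(m\iota)$ and $J=\cO(dm\iota)$, which proves the claim for $k\ge J$. For $k<J$, the left side is at most $k\le\sqrt{Jk}$. Each iteration uses $H$ episodes, so the uniform mixture of the policies has the stated sample complexity. \qed

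\section{Proofs for Lower Bounds}

Both constructions start from the combination lock of \citet{kal16}.

\subsection{Proof of Theorem~\ref{thm:lb1}}

\paragraph{Construction.}
The actions are bits, and the family is indexed by $y\in\{0,1\}^{H-1}$. At a step $h\ge2$ the state holds three things:
\begin{itemize}
\item the flag $\one\{a_{1:h-1}=y_{1:h-1}\}$;
\item a record $(i,a_i)$ with $i$ uniform in $[h-1]$, maintained by overwriting the record with $(h,a_h)$ with probability $1/h$ after step $h$;
\item a fresh coin that shows heads with probability $1/H$.
\end{itemize}
At steps $2,\dots,H-1$, heads causes the record to be emitted. The process then moves to an absorbing state that emits \textsf{off}. All other observations before step $H$ are blank. At step $H$, unless the process has been absorbed, the observation is the flag, and so is the reward. There are no other rewards.

We have $S,O=\cO(H)$. Playing $y$ is optimal, with value $(1-1/H)^{H-2}\ge1/e$.

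\paragraph{The condition for individual histories.}
Step $1$ has only one belief. At steps $2\le h<H$, the belief of a history is either the absorbing state or is determined by $a_{1:h-1}$. Take two action prefixes that differ at position $i$. They give the observation $(i,0)$ probabilities that differ by $1/(H(h-1))\ge H^{-2}$. The absorbing belief differs from all others by $1$ in the coordinate \textsf{off}. The left side of \eqref{eq:one} is at most $2$, so $L=2H^2$ suffices. At step $H$ the left side is the difference between the probabilities of observing $1$, so $L=1$ suffices.

\paragraph{Hardness.}
Append one episode in which the output policy is run, for a total of at most $2^{H-3}$ episodes. Couple the run with a run on the POMDP whose flag is always $0$. The two agree until the action sequence $y$ is played. The second run does not depend on $y$. For uniformly random $y$, it therefore plays $y$ with probability at most $1/4$. If it does not, the appended episode earns nothing. The average suboptimality is at least $1/e-1/4>1/10$. \qed

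\subsection{Proof of Theorem~\ref{thm:lb2}}

As in the multi-step lower bound of \citet{cwxmb23}, we make information costly.

\paragraph{Construction.}
Let $n=H-2$, $y\in\{0,1\}^n$ and $0\le\epsilon\le1/(9n)$. Write $z\in\{0,1\}^n$ for the first $n$ actions. The first observation is blank. At steps $h=2,\dots,n+1$ the observation is $(i,z_i)$, with $i$ drawn afresh and uniformly from $[h-1]$.

Let $(i,z_i)$ and $a$ be the observation and action at step $n+1$. That step pays $\frac12\one\{a=z_i\}$. Step $n+2$ shows a bit with mean $\frac12+\Delta$ and pays half of that bit, where
\[
\Delta=\begin{cases}\epsilon&\text{if }z=y,\\ n\epsilon&\text{if $i$ is the first position where $z$ and $y$ differ, and }a=y_i,\\0&\text{otherwise.}\end{cases}
\]
There are no other rewards, and $O=2n+3\le2H$. The null model, with $\epsilon=0$, does not depend on $y$.

Given $(z,i,a)$, the expected total reward is $\frac34+\frac\epsilon2\one\{z=y\}$ if $a=z_i$. If $a\ne z_i$ it is $\frac14+\frac\Delta2<\frac34$. Hence it is optimal to play $y$ and then answer $a=y_i$, and $V^\star=\frac34+\frac\epsilon2$.

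\paragraph{Assumption~\ref{asp:multi} holds.}
Continue this policy from any history at a step $2\le h\le n+1$. Whatever $z$ results, the mean of $\Delta$ is $\epsilon$. The number of positions where $z$ differs from $y$ is $h-1$ times the probability that $o_h$ shows a mismatch. Hence
\[
V_\bu(b)=\frac34+\frac\epsilon2-\frac{h-1}{2n}\sum_{i<h}(\OO_hb)[(i,1-y_i)] .
\]
By linearity this identity extends to $\fB_h$, so $L=\sqrt H$ suffices at these steps. Step $1$ has only one belief. At step $H$ the value is half the probability of observing $1$.

\paragraph{Hardness.}
Let $\rho$ be the larger of $1$ and the algorithm's maximal expected regret over all $(y,\epsilon)$. Let $N_y$ count the episodes with $z=y$, and let $N$ count those with $a\ne z_i$. Write $\E_0$ for expectation in the null model. Each episode counted by $N$ costs $1/2$ there, so $\E_0N\le2\rho$.

Choose $y$ with $\E_0N_y\le K/2^n\le1$, and set $\epsilon=1/(9n\sqrt\rho)$. For $0\le\Delta\le1/4$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\Delta))\le3\Delta^2$. The second case in the definition of $\Delta$ forces $a\ne z_i$. The chain rule therefore gives
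\[
\mathrm{KL}(\PP_0\,\|\,\PP_{y,\epsilon})\le3\epsilon^2(\E_0N_y+n^2\E_0N)\le9\epsilon^2n^2\rho=\tfrac19 .
\]
By Pinsker's inequality the total variation distance is below $1/4$. Thus $\E_{y,\epsilon}N_y\le1+K/4\le K/2$. Each episode with $z\ne y$ costs at least $\epsilon/2$, so
\[
\rho\ge\frac{\epsilon K}4=\frac{K}{36n\sqrt\rho}.
\]
This gives $\rho\ge(K/(36n))^{2/3}>1$. Hence $\rho$ equals the maximal expected regret, and the theorem follows. \qed

\section{Proofs for Value-Revealing Conditions}\label{app:cond}

\subsection{Proofs of Propositions~\ref{prop:contain} and~\ref{prop:contain-multi}}

For any deterministic policy, the matrix of $\nu_\bu$ is nonnegative with column sums at most $1$. Hence
\[
|V_\bu(b)-V_\bu(b')|\le\|\nu_\bu(b)-\nu_\bu(b')\|_1\le\|b-b'\|_1\le\sqrt S\,\|b-b'\|_2 .
\]
A lower bound of $\alpha$ on $\sigma_S(\OO_h)$ or $\sigma_S(\MM_h)$ now gives the constant $\sqrt S/\alpha$ at step $h$. The $\ell_1$ case follows from $\|y\|_1\le\sqrt O\|y\|_2$ on $\R^O$.

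It remains to treat $h>H-m+1$ in Proposition~\ref{prop:contain-multi}. The window then covers the rest of the episode. There are at most $O^{m-1}$ sequences $o_{h:H}$. The probability of each under $\pi_\bu$ is a distinct coordinate of $\MM_hb$, and its total reward lies in $[0,1]$. Cauchy--Schwarz gives the constant $O^{(m-1)/2}$. \qed

\subsection{Proof of Proposition~\ref{prop:optimal}}

For a deterministic policy $\pi$ on steps $h,\dots,H$, let $\nu^\pi(b)$ be its value split by the first observation. Working backward from the empty policy, we build finite sets $\Pi_h$ of such policies with three properties:
\begin{enumerate}
\item[(i)] every $b\in\fB_h$ has some $\pi\in\Pi_h$ with $\nu^\pi(b)=\nu_h^\star(b)$;
\item[(ii)] $\nu^\pi$ satisfies \eqref{eq:one} for every $\pi\in\Pi_h$;
\item[(iii)] after any first observation, a member of $\Pi_h$ continues as a member of $\Pi_{h+1}$.
\end{enumerate}
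Given $\Pi_{h+1}$, consider the finitely many policies that satisfy (iii). For each, define the closed set $D_\pi=\{b\in\fB_h:\nu^\pi(b)=\nu^\star_h(b)\}$. These sets cover $\fB_h$. Indeed, the action and the continuation can be optimized separately for each first observation, and Bayes updates stay in $\fB_{h+1}$.

Let $\Pi_h$ consist of the policies for which $D_\pi$ has nonempty interior in the affine hull of $\fB_h$. The remaining sets are nowhere dense. So the sets we keep cover a dense subset of $\fB_h$, and being closed they cover all of it. This is (i).

On the interior of $D_\pi$, the linear map $\nu^\pi$ agrees with $\nu^\star_h$ and so satisfies \eqref{eq:one}. Both sides of \eqref{eq:one} are homogeneous in $b-b'$, which gives (ii). Finally, a member of $\Pi_1$ that is optimal at $\mu_1$ satisfies Assumption~\ref{asp:one}. \qed

\subsection{Proof of Proposition~\ref{prop:distract}}

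Take the new state to be the old state together with the history. Relabeling does not affect \eqref{eq:one}. The bits are functions of the past, so an optimal policy of the original POMDP, which ignores them, remains optimal.

For a belief $b$ of the new process, let $b_z\in\R^{S_0}$ be the vector $\PP_b(s_h=\cdot,\,z_h=z)$. The new observation law has blocks $\OO_hb_z$ for $z\in\{0,1\}$. The new split value has blocks $\nu_\bu(b_z)$. Here $\OO_h$ and $\nu_\bu$ belong to the original POMDP. Therefore
\[
\sum_z\|\nu_\bu(b_z-b'_z)\|_1\le\sum_z\|b_z-b'_z\|_1\le\frac{\sqrt{2S_0}}\alpha\Big(\sum_z\|\OO_h(b_z-b'_z)\|_2^2\Big)^{1/2},
\]
which is \eqref{eq:one}.

For the last claim, let $n=\lfloor H/2\rfloor$ and fix an action $a^\circ$. Set $z_{n+i}=\one\{a_i=a^\circ\}$ for $i\in[n]$, and set all other bits to $0$. As the history $\tau_n$ varies, the conditional law of $z_{n+1:2n}$ runs through $2^n$ distinct point masses. These are linearly independent. In any POMDP or linear PSR, this law is a linear function of the belief or predictive state at step $n+1$. The dimension is therefore at least $2^n$. \qed

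\end{document}
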